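# A sharp threshold for reduced-tree warm starts in two-stage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many interior point steps are needed, in the worst case, to restore feasibility after the reduced-tree warm start of Colombo, Gondzio and Grothey. We consider bounded two-stage programs with second-stage blocks of bounded size and a well-scaled reduced iterate. The $N$ equiprobable scenarios form $k$ equal groups, each within a small distance $\varepsilon\ge1/k$ of its representative. The count is $\Theta(\sqrt{\varepsilon k})$ when $\varepsilon\sqrt k$ is below a constant, and it jumps to $\Theta(\sqrt{\varepsilon N})$ when $\varepsilon\sqrt k\ge1$. The lower bounds allow arbitrary search directions, provided that each node's residuals are reduced proportionally and the trajectory stays in a symmetric-type neighbourhood of fixed width. If the barrier parameter may grow only by a constant factor, they hold on problems whose central path can be followed in logarithmically many steps.

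**Mathematics Subject Classification** 90C15 · 90C51 · 90C60

## 1 Introduction

A large stochastic program usually contains many similar scenarios. Colombo, Gondzio and Grothey [2] exploit this by solving the problem loosely on a reduced tree and copying the resulting interior point to the complete tree. Their Theorem 8 guarantees that one Newton step then restores feasibility, if every scenario is close enough to its representative. With $k$ representatives, $N$ scenarios and the other quantities fixed, it requires a distance $\varepsilon=O(1/(k\sqrt N))$.

Their experiments succeed with far sparser trees than this condition allows. It is therefore natural to permit several steps, and to ask how large $\varepsilon$ can be before the number of steps must grow with $N$.

We answer this question for two-stage problems with equiprobable scenarios and equal groups, under the boundedness and scaling assumptions of Sect. 2.2. The answer involves a second parameter $\beta\le\varepsilon$, the bias of the representatives' technology matrices. For small $\varepsilon$, for $\beta\ge1/k$, and for groups of at least three scenarios, the worst-case number of steps is

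$$\Theta(\sqrt{\beta k})\quad\text{if }\varepsilon\beta k\le c_0,\qquad\qquad\Theta(\sqrt{\beta N})\quad\text{if }\varepsilon\beta k\ge1,$$

where $c_0>0$ is a constant. Here we count the segments of any trajectory that reduces each node's residuals proportionally and respects the fixed-width centrality condition of Sect. 3.

When only the scenario distance is known, as in [2], we must take $\beta=\varepsilon$. A guarantee independent of $N$ then extends up to $\varepsilon$ of order $k^{-1/2}$ and no further. At that point, changing $\varepsilon$ by a constant factor takes the count from about $k^{1/4}$ to about $\sqrt N/k^{1/4}$. Beyond it, a warm start that never raises the barrier parameter by more than a constant factor can be polynomially slower than following the central path.

Sect. 2 describes the problems and the warm-start iterate. Sect. 3 defines the trajectories we count and reviews earlier work. We construct the hard instances in Sect. 4 and analyse them in Sect. 5. Sect. 6 proves the matching upper bounds, and Sect. 7 concludes.

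## 2 Two-stage programs and reduced trees

### 2.1 Deterministic equivalent and warm-start iterate

The *complete problem* is

$$\begin{aligned}\min\quad&(q^0)^\top x^0+\frac1N\sum_{l=1}^N(q^l)^\top x^l\\ \text{s.t.}\quad&W^0x^0=h^0,\qquad T^lx^0+W^lx^l=h^l\quad(l=1,\dots,N),\qquad x\ge0.\end{aligned}\tag{1}$$

We abbreviate it as $\min\{c^\top x:Ax=b,\ x\ge0\}$, with $x\in\mathbb R^n$ and dual constraints $A^\top y+s=c$, $s\ge0$. Superscripts denote nodes, and $X,S$ are the diagonal matrices of $x,s$.

Let $N=km$. The scenarios are partitioned into groups $I_1,\dots,I_k$ of size $m$. Each group contains one representative, and $r(l)$ is the representative of scenario $l$. The *reduced problem* keeps only the representatives, each with probability $1/k$. From an iterate $(x_R,y_R,s_R)$ of the reduced problem, the warm-start iterate $(\hat x,\hat y,\hat s)$ of [2] retains the first-stage components and sets

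$$\hat x^l=x_R^{r(l)},\qquad(\hat y^l,\hat s^l)=\frac1m\big(y_R^{r(l)},s_R^{r(l)}\big),\qquad l=1,\dots,N.$$

### 2.2 Scenario distance and bias

Matrix norms are induced norms. As in [2], we use the distance

$$d(l,l')=\|T^l-T^{l'}\|_\infty+\|W^l-W^{l'}\|_\infty+\|h^l-h^{l'}\|_\infty+\|q^l-q^{l'}\|_\infty .$$

The reduced tree has *distance* at most $\varepsilon$ and *bias* at most $\beta$ if

$$\max_l d(l,r(l))\le\varepsilon,\qquad\frac1N\sum_{i=1}^k\Big\|\sum_{l\in I_i}(T^l-T^{r(l)})\Big\|_\infty\le\beta.\tag{2}$$

The first inequality implies the second with $\beta=\varepsilon$.

An *instance with bound $B$* consists of a problem (1), a reduced tree satisfying (2), and a reduced iterate, subject to the following assumptions.

**(A1)** $W^0$ has full row rank. For $l\ge1$, the matrix $W^l$ has at most $B$ columns and a right inverse $(W^l)^+$ with $\|(W^l)^+\|_\infty\le B$, and $\|q^l\|_\infty\le B$.

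**(A2)** If $x^0\ge0$ and $W^0x^0=h^0$, then $\|x^0\|_\infty\le B$. If in addition $x^l\ge0$ and $T^lx^0+W^lx^l=h^l$, then $\|x^l\|_\infty\le B$.

**(A3)** The reduced iterate is strictly primal–dual feasible, with all complementarity products in $[1/(Bk),B/k]$. Its second-stage components satisfy $(x_R)_j\ge1/B$ and $|(y_R)_j|\le B/k$.

The factors $1/k$ reflect the probabilities in the reduced objective. Thus (A3) describes a reduced problem solved to a loose, fixed tolerance.

## 3 Recovery from a warm start

The analysis in [2] uses the symmetric neighbourhood $\mathcal N_s(\gamma)$. It consists of the strictly feasible points with $\gamma\mu\le x_js_j\le\mu/\gamma$ for all $j$, where $\mu=x^\top s/n$. At the warm-start iterate, the first-stage products are about $m$ times the second-stage products. We therefore use a condition that accommodates both this iterate and well-centred points.

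Fix $\Gamma\ge2$. A point with $x,s>0$ is *admissible at level $\nu>0$* if:

1. At each node, the primal residual and the dual residual are multiples of their warm-start values, by factors in $[0,1]$. These factors may all be different.
2. Every product satisfies $x_js_j\le\Gamma\nu\,\hat x_j\hat s_j$, and every second-stage product also satisfies $x_js_j\ge\nu\,\hat x_j\hat s_j/\Gamma$.

The first condition holds for damped infeasible Newton steps, also with centrality correctors or different primal and dual stepsizes.

A *recovery* is a polygonal path of admissible points that starts at $(\hat x,\hat y,\hat s)$ and ends at a primal–dual feasible point admissible at a level $\nu\le\Gamma$. Its *steps* are its segments. The recovery is *without backtracking* if each of its points is admissible at some level $\nu\le\Gamma$. We impose no restriction on how the steps are computed.

### 3.1 Literature review

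Yıldırım and Wright [15] and Gondzio and Grothey [6] give conditions under which one step absorbs a perturbation of a linear program, and [2] adapts this analysis to reduced trees. Colombo and Grothey develop the approach further, using a sequence of trees [3] and a decomposition at the second stage [4]. These results are sufficient conditions for success.

Mehrotra and Özevin [10] analyse a weighted barrier decomposition method. They obtain a complexity independent of the number of scenarios under a probabilistic self-concordance assumption. Our upper bound also follows a weighted path, but derives its independence of $N$ from (2).

Lower bounds are known for interior point methods outside this setting. Powell [12] slows down Karmarkar's algorithm with many tangents to a circle. Building on this, Todd and Ye [13] prove an $\Omega(n^{1/3})$ bound for long-step primal–dual methods. Deza, Nematollahi and Terlaky [5] steer the central path with repeated constraints, and Mut and Terlaky [11] obtain exponents arbitrarily close to $1/2$ for a predictor–corrector method. Allamigeon et al. [1] count the segments of arbitrary trajectories in a wide neighbourhood.

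We borrow the tangent constraints, the repetition and the segment counting from these papers. The new difficulty is that our constraints must lie in clusters of radius $\varepsilon$. A single cluster describes only a very flat curve, and one traversal of that curve yields a bound that is too small by a factor $\sqrt\varepsilon$. Our construction forces about $\varepsilon^{-1/2}$ traversals.

## 4 Two hard instances

Throughout Sects. 4 and 5, let $m\ge3$ and $1/k\le\beta\le\varepsilon\le1/100$. Set

$$\eta=\frac\varepsilon{40},\quad\kappa=\frac\beta{40},\quad H=m\lceil\beta k\rceil,\quad J=\Big\lfloor\sqrt{\min\{\beta k,1/\varepsilon\}}\Big\rfloor,\quad K=\big\lceil10\sqrt{\varepsilon\beta N}\big\rceil .$$

Since $\beta N\ge3$, we have

$$mJ^2\le\beta N\le H\le2\beta N,\qquad K\le\beta N.\tag{3}$$

We use the grids $t_j=(j-\frac12)/J$ for $-J<j\le J$, and $\tau_j=(j-\frac12)/K$ for $-K<j\le K$.

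### 4.1 Scenario generation

The first-stage decision is $z=(u_1,v_1,u_2,v_2)$, in the box

$$|u_1|,\ |v_1|,\ |v_2|\le4,\qquad|u_2|\le1.$$

In the form (1), $x^0$ consists of the eight slacks of this box, and $W^0x^0=h^0$ fixes the sum of each opposite pair. Each coordinate of $z$ is half the difference of its two slacks.

Every scenario consists of nine inequalities $a^\top z\le h$, whose slacks form $x^l$. Thus $W^l=I$, and the corresponding row of $T^l$ has $1$-norm $\|a\|_1$. The reduced iterate will have $z=\hat z=(\hat u,0,0,0)$, with $0\le\hat u<1$.

*Rows 1 and 2* depend on the type of the group.

- In $\lceil\beta k\rceil$ *wall groups*, they are $u_1\le1$ and $-u_1\le1$.
- There is one *facet group* for each $t_j$, in which they are
$$v_1+2t_ju_1+(-1)^j\eta u_2\le2+t_j^2,\qquad-v_1\le1.\tag{4}$$
- There are $\lceil2K/(m-1)\rceil$ *mixed groups*. Together they contain one *rare* scenario for each $\tau_j$, with rows
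$$v_2+2\eta\tau_ju_2\le1+\eta\tau_j^2,\qquad-v_2\le1+\eta\tau_j^2.\tag{5}$$
Their other scenarios, including the representatives, have the rows $\pm v_2\le1+2\eta$. In mixed groups, rows 1 and 2 are entered in (1) after division by their right-hand sides.
- In all remaining groups, both rows are $0\le1$.

The mixed groups contain at most $m+3K$ scenarios. By (3), the first three types use at most $8\beta k\le k$ groups.

*Rows 3 to 8* create the bias. For each coordinate $\zeta\in\{u_1,v_1,v_2\}$, a non-representative has the two rows $\pm\kappa\zeta\le1$. A representative has instead $0\le1\mp\kappa\hat\zeta$, where $\hat\zeta$ is the corresponding coordinate of $\hat z$.

*Row 9* is $0\le1$ for a representative. For the other members of each group it alternates between $0\le1+\varepsilon/2$ and $0\le1-\varepsilon/2$. This row serves only to make the representatives obey the selection rule of [2, Sect. 4.1].

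**Lemma 1** *The reduced tree satisfies (2). In each group, the representative is the unique scenario closest to the average of the group.*

*Proof* We have $\|T^l-T^{r(l)}\|_\infty\le\kappa$ unless $l$ is rare, and the bound $\max\{4\eta,\kappa\}=\varepsilon/10$ holds for all $l$. Hence $d(l,r(l))\le\varepsilon/10+\varepsilon/2$, and the bias is at most $\kappa+8\eta K/N\le\beta$.

The group average of the right-hand side of row 9 is within $\varepsilon/(2m)\le\varepsilon/6$ of $1$. So the representative is within $\varepsilon/10+\varepsilon/6<\varepsilon/3$ of the average scenario. Every other member is at distance at least $\varepsilon/2-\varepsilon/6=\varepsilon/3$. □

### 4.2 Construction of the costs and the reduced iterate

All scenarios have the same cost vector $q$. It has entries $q_1,q_2,q_3$ on the three rows among 3–8 that carry the upper sign, and is zero elsewhere.

Let $x_R$ be the vector of slacks at $\hat z$. Set every component of $s_R$ to $1/k$, except on the wall rows $u_1\le1$, where it is $1/(k(1-\hat u))$. Put $y_R^0=0$, and $y_R^l=q/k-s_R^l$ for each representative $l$. Finally, define $q^0$ by the first-stage dual equation of the reduced problem. The resulting iterate is strictly feasible, with products in $[1/(2k),5/k]$.

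At the warm-start iterate, the primal residual is confined to row 9 and the dual residual to the first stage. Hence, at any admissible point, all variables outside row 9 are the true slacks of $z$. The dual residual there is $1-\theta$ times its initial value, for some $\theta\in[0,1]$.

Index all inequalities of the complete problem, including the box, by $i$, with normals $a_i$. For every $\Delta z$, the vector $(a_i^\top\Delta z)_i$ lies in $\ker A$. Multiplying the dual equations by these vectors shows that every admissible point satisfies

$$\sum_is_ia_i=(1-\theta)g_0+\theta g_1,\qquad\text{where}\quad g_0=\sum_i\hat s_ia_i,\quad g_1=\sum_ic_ia_i.\tag{6}$$

Up to a constant, the objective of the complete problem is $-g_1^\top z$.

In $g_0$, all terms except those of the walls cancel, either within a node or between the indices $j$ and $1-j$. The analogous sum for the reduced iterate has the same value. In the reduced problem, the second-stage rows with nonzero cost have zero normals. Its dual feasibility therefore shows that the box contributes exactly $g_0$ to $g_1$. Consequently

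$$g_0=\frac HN\Big(\frac{\hat u}{1-\hat u},0,0,0\Big),\qquad g_1=g_0+\Big(1-\frac1m\Big)\kappa\,(q_1,q_2,0,q_3).$$

Let $M\ge3$ be a constant, to be chosen depending only on $\Gamma$. We select $\hat u$ and $q$ as follows.

| | $\hat u$ | $g_0$ | $g_1$ |
|---|---|---|---|
| Instance I | $M/(M+1)$ | $\frac{MH}N(1,0,0,0)$ | $\frac{MH}N(0,1,0,1)$ |
| Instance II | $0$ | $0$ | $\frac{MH}N(3,1,0,1)$ |

By (3), $\|q\|_\infty\le360M$, so (A1)–(A3) hold with $B=400M$. Since $g_0\ne g_1$, the warm-start iterate is dual infeasible in both instances.

## 5 Analysis of the instances

The objective pushes $v_1$ and $v_2$ upwards against the first rows of (4) and (5), which approximate two parabolas. We show that $u_1$ must travel a constant distance along the first parabola. The alternating sign in (4) then drives $u_2$ back and forth along the second.

### 5.1 Balance of the multipliers

Consider an admissible point at level $\nu$, and put $\lambda_i=Ns_i/\nu$. Then

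$$\frac1{2\Gamma}\le\lambda_ix_i\le5\Gamma\quad\text{in the second stage},\qquad\lambda_ix_i\le5\Gamma m\quad\text{on the box}.\tag{7}$$

Equation (6) becomes

$$\sum_i\lambda_ia_i=(G,F,0,F),\qquad F=\theta MH/\nu,\tag{8}$$

with $G=(1-\theta)MH/\nu$ in Instance I and $G=3F$ in Instance II. Rescaling a row, and inversely rescaling its multiplier, preserves (7) and (8). We may therefore use the rows of the mixed groups in their undivided form.

Write $E=\Gamma H$. In this section, all constants hidden in $O(\cdot)$ are absolute. Rows 3–8 have slacks at least $1/2$, so their total contribution to (8) is $O(\Gamma\kappa N)=O(E)$.

We first record an estimate for tangents to a parabola.

**Lemma 2** *Let $P\ge1$ be an integer, $p_j=(j-\frac12)/P$ for $-P<j\le P$, and $|u|\le1$. Suppose that $\sigma_j>0$, $|\sigma_j-D-(u-p_j)^2|\le1/(4P^2)$ and $0\le\alpha_j\le\omega/\sigma_j$ for all $j$. Then*

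$$D>-\frac1{2P^2},\qquad\sum_{|p_j-u|\ge1/P}\alpha_j\le14\,\omega P^2.$$

*If moreover $\sum_j\alpha_j>22\,\omega P^2$, then $D\le1/(2P^2)$.*

*Proof* Some $p_j$ is within $1/(2P)$ of $u$, and its inequality $\sigma_j>0$ gives the first claim. If $|p_j-u|\ge1/P$, it follows that

$$\sigma_j\ge(u-p_j)^2-\frac3{4P^2}\ge\frac{(u-p_j)^2}4.$$

These indices contribute at most $8\omega P^2\sum_{i\ge1}i^{-2}\le14\omega P^2$. There are at most two other indices. If $D>1/(2P^2)$, each of them has $\sigma_j\ge1/(4P^2)$, and the whole sum is at most $22\omega P^2$. □

Let $\alpha_j$ be the total multiplier of the $m$ copies of the first row of (4), and let $\alpha'_j$ be the multiplier of the first row of (5). Define

$$D_1=2-v_1-u_1^2,\qquad D_2=(1-v_2)/\eta-u_2^2.$$

We call an admissible point *pressed* if $F\ge C_0E$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 3** *At every admissible point,*

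$$\sum_j\alpha_j=F+O(E),\qquad\sum_{|t_j-u_1|\ge1/J}\alpha_j=O(E).\tag{9}$$

*At a pressed point, $|D_1|\le1/(2J^2)$.*

*Proof* The walls give $|u_1|<1$. The first row of (4) has slack $D_1+(u_1-t_j)^2-(-1)^j\eta u_2$, and $|\eta u_2|\le1/(4J^2)$. So Lemma 2 applies with $P=J$ and $\omega=5\Gamma m$, and $\omega P^2\le5E$ by (3). This proves the second estimate in (9), and also $v_1<5/2$.

Consider the $v_1$-component of (8). The upper face of the box contributes $O(E)$, and the lower bounds on $v_1$ contribute negatively. Hence $\sum_j\alpha_j\ge F-O(E)$.

If $\sum_j\alpha_j\le110E$, then $0\le F\le O(E)$. In this case (9) holds, and the point is not pressed once $C_0$ is large. Otherwise Lemma 2 gives $|D_1|\le1/(2J^2)$, so $v_1>0$. The lower bounds on $v_1$ then contribute only $O(\Gamma mJ)=O(E)$, which proves (9). □

The threshold enters in the next result. It ensures that the ordinary scenarios of a mixed group cannot keep the iterate away from the rare ones.

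**Lemma 4** *Let $\varepsilon\beta k\ge1$. At a pressed point, $|D_2|\le1/(2K^2)$. If in addition $u_1=t_j$, then $u_2>1/4$ for odd $j$, and $u_2<-1/4$ for even $j$.*

*Proof* The hypothesis gives $m\le\varepsilon\beta N$ and $10\le K\le11\sqrt{\varepsilon\beta N}$. Therefore

$$\Gamma(m+K^2)/\eta=O(E).\tag{10}$$

The first row of (5) has slack $\eta\,(D_2+(u_2-\tau_j)^2)$. Lemma 2 applies with $P=K$ and $\omega=5\Gamma/\eta$, and $\omega P^2=O(E)$. In particular $v_2<1+\eta$.

The at most $m+3K$ rows $v_2\le1+2\eta$ thus have slack at least $\eta$. By (10), their multipliers sum to $O(E)$. The upper face of the box also contributes $O(E)$, so the $v_2$-component of (8) gives $\sum_j\alpha_j'\ge F-O(E)$. At a pressed point, Lemma 2 now yields $|D_2|\le1/(2K^2)$.

Then $v_2>0$, so the lower bounds on $v_2$ contribute $O(E)$, and $\sum_j\alpha'_j=F+O(E)$. The tail estimate of Lemma 2 gives

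$$\Big|\sum_j\tau_j\alpha_j'-u_2F\Big|\le F/10+O(E).\tag{11}$$

Let $\lambda_+$ and $\lambda_-$ be the multipliers of the box faces $u_2\le1$ and $-u_2\le1$. The $u_2$-component of (8), divided by $\eta$, reads

$$\sum_i(-1)^i\alpha_i+2\sum_i\tau_i\alpha'_i+(\lambda_+-\lambda_-)/\eta=0.$$

If $u_1=t_j$, the first sum is $(-1)^jF+O(E)$ by (9). Suppose that $j$ is odd and $u_2\le1/4$. Then $\lambda_+/\eta=O(E)$ by (7) and (10). By (11), the left-hand side is at most $-F+F/2+F/5+O(E)$, which is negative at a pressed point. This is a contradiction. The even case follows by reversing the signs. □

### 5.2 Counting the steps

**Lemma 5** *Suppose that a polygonal path consists of pressed points, and that the values of $u_1$ at its ends differ by at least $\Delta$. Then it has at least $\Delta J/2$ segments. If $\varepsilon\beta k\ge1$, it has at least $(\Delta J-2)K/4$ segments.*

*Proof* Suppose that $u_1$ changes by $t$ along a segment. The value of $D_1$ at the midpoint exceeds the average of its end values by $t^2/4$. Lemma 3 gives $|t|\le2/J$, which proves the first claim.

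If $\varepsilon\beta k\ge1$, the same argument with $D_2$ shows that a segment changes $u_2$ by at most $2/K$. The coordinate $u_1$ passes, in order, through at least $\Delta J-1$ consecutive grid points $t_j$. By Lemma 4, $u_2$ changes by at least $1/2$ between two consecutive ones. Its total variation is therefore at least $(\Delta J-2)/2$. □

We also show that Instance I is easy when it is approached along its central path.

**Lemma 6** *In Instance I, the central points with parameters $\mu>\mu'>0$ are joined by a polygonal path in $\mathcal N_s(1/2)$ with $O(\log(N\mu/\mu'))$ segments.*

*Proof* The objective and the logarithmic barrier are invariant under $(u_1,u_2)\mapsto(-u_1,-u_2)$. By strict convexity, $u_1=u_2=0$ on the central path. The barrier problem then separates into one-dimensional problems in $v_1$ and $v_2$, and each of these coordinates is monotone in the barrier parameter.

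Let $v$ be either coordinate, with feasible interval $[v_-,v_+]$. Every slack that depends on $v$ satisfies

$$\Big|\frac{d\log x_i}{dv}\Big|\le\frac1{v-v_-}+\frac1{v_+-v},$$

and each denominator is a constant multiple of a slack. As in [14], orthogonality of the primal and dual differences gives

$$\sum_i\Big(\mu'\frac{x_i(\mu)}{x_i(\mu')}+\mu\frac{x_i(\mu')}{x_i(\mu)}\Big)=n(\mu+\mu').$$

So the two end values of any slack differ by a factor of at most $2n\mu/\mu'$. Integrating over $v$, the curve $\log x$ has $\ell_\infty$-length $O(\log(n\mu/\mu'))$, where $n=9N+8$.

Cut the central path into $O(\log(n\mu/\mu'))$ arcs on which $\log\mu$ and each $\log x_i$ vary by at most $1/20$. Along the chord of such an arc, all products are within a factor $e^{0.15}$ of a common value. As $e^{0.3}<2$, the chord lies in $\mathcal N_s(1/2)$. □

We can now prove the lower bound.

**Theorem 7** *For every $\Gamma\ge2$ there are constants $B,c_1>0$ with the following property. Let $m\ge3$ and $1/k\le\beta\le\varepsilon\le c_1$, and put*

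$$\Phi=\begin{cases}\sqrt{\beta k}&\text{if }\varepsilon\beta k<1,\\ \sqrt{\beta N}&\text{if }\varepsilon\beta k\ge1.\end{cases}$$

*For a suitable $M=M(\Gamma)$, Instances I and II have bound $B$, and:*

*(a) In Instance I, every recovery without backtracking has at least $c_1\Phi$ steps.*

*(b) In Instance II, every recovery has at least $c_1\Phi$ steps.*

*Proof* Let $\Lambda_\pm$ be the total multiplier of the $H$ wall rows $\pm u_1\le1$. From (7) and the $u_1$-component of (8),

$$\frac E{2\Gamma^2}\le\Lambda_\pm(1\mp u_1)\le5E,\qquad G=\Lambda_+-\Lambda_-+2\sum_jt_j\alpha_j+O(E).\tag{12}$$

By (9), we always have $G\le\Lambda_++2F+O(E)$. If $u_1\ge0$, we also have $\Lambda_-=O(E)$.

At the end of the recovery we use only $\theta\ge4/5$ and $\nu\le\Gamma$, which give

$$F\ge\frac{4ME}{5\Gamma^2}.\tag{13}$$

In each instance we find a pressed part of the path on which $u_1$ changes by a constant $\Delta\le1/4$ depending only on $\Gamma$.

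(a) Without backtracking, $G+F\ge ME/\Gamma^2$ along the whole path. Where $u_1\le3/4$ we have $\Lambda_+\le20E$, and hence $3F\ge ME/\Gamma^2-O(E)$. For large $M$, all such points are pressed.

Assume $J\ge4$. If $u_1\ge1/2$ at the end, then (9) and (12) give $G\ge F/2-O(E)$. But $\theta\ge4/5$ gives $G\le F/4$, contradicting (13) for large $M$. Thus $u_1$ starts at $\hat u\ge3/4$ and ends below $1/2$. The part of the path after the last point with $u_1=3/4$ is pressed, and we take $\Delta=1/4$.

(b) Here $G=3F$, so $\Lambda_+\ge F-O(E)$. When $u_1\ge0$, we also have $\Lambda_+\le5F+O(E)$. If $1-u_1\le2\Delta$, then $\Lambda_+\ge E/(4\Gamma^2\Delta)$ by (12). Choose $\Delta$ so small that all such points are pressed.

At the end, (12) and (13) give $1-u_1\le5E/(F-O(E))\le\Delta$ for large $M$. Since $u_1$ starts at $0$, the part after the last point with $u_1=1-2\Delta$ has the required properties.

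In both instances, if $J\ge4/\Delta$, Lemma 5 gives at least $\Delta J/2$ steps, and at least $\Delta JK/8$ steps when $\varepsilon\beta k\ge1$.

If $\varepsilon\beta k\ge1$, then $J=\lfloor\varepsilon^{-1/2}\rfloor\ge4/\Delta$ for small $c_1$, and $JK\ge5\sqrt{\beta N}$. If $\varepsilon\beta k<1$, then $J=\lfloor\sqrt{\beta k}\rfloor$. Either $J\ge4/\Delta$, or $\Phi$ is bounded in terms of $\Gamma$ and it suffices that every recovery has at least one step. □

Some remarks clarify the scope of the theorem. First, the proof applies already to reducing the dual residual by a factor of five.

Second, suppose that a method keeps the second-stage products in $[\gamma\mu,\mu/\gamma]$ and the first-stage products below $m\mu/\gamma$. On our instances it satisfies the centrality condition of Sect. 3 with $\Gamma=5/\gamma$ and $\nu=N\mu$. Every fixed $\gamma$ is therefore covered.

Third, by Lemma 6, Instance I can be taken from the central point with $\mu=1$ to the one with $\mu=1/N$ in $O(\log N)$ steps. For fixed $k,\varepsilon,\beta$ above the threshold, a recovery without backtracking needs $\Omega(\sqrt N)$ steps merely to become feasible at that scale.

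Finally, multiplying the objective by $k$ changes neither the scenario distances nor the step counts. After this scaling, the reduced iterates also satisfy the boundedness hypothesis (25) of [2], with a constant depending only on $\Gamma$.

## 6 Matching upper bounds

We now take an arbitrary instance with bound $B$ and $0\le\beta\le\varepsilon\le c_0$. In this section, $C$ denotes constants depending only on $B$, and $c_0=c_0(B)>0$ is sufficiently small.

### 6.1 A weighted path

The residuals $\xi_b=b-A\hat x$ and $\xi_c=c-A^\top\hat y-\hat s$ satisfy $\xi_b^0=0$ and, for $l\ge1$,

$$\begin{aligned}\xi_b^l&=h^l-h^{r(l)}-(T^l-T^{r(l)})\hat x^0-(W^l-W^{r(l)})\hat x^l,\\ \xi_c^l&=(q^l-q^{r(l)})/N-(W^l-W^{r(l)})^\top\hat y^l,\\ \xi_c^0&=-\textstyle\sum_{l\ge1}(T^l-T^{r(l)})^\top\hat y^l.\end{aligned}$$

Hence $\|\xi_b^l\|_\infty\le C\varepsilon$ and $\|\xi_c^l\|_\infty\le C\varepsilon/N$. Since $\hat y^l$ is constant on each group and $\|\hat y^l\|_1\le B^2/N$, (2) gives $\|\xi_c^0\|_1\le B^2\beta$.

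The first step is a scenario-wise version of the unweighted adjustments studied in [8]:

$$\bar x^l=\hat x^l+(W^l)^+\xi_b^l,\qquad\bar s^l=\hat s^l+\xi_c^l,\qquad l\ge1.\tag{14}$$

All other components stay unchanged. As $\hat x_j^l\ge1/B$ and $\hat s_j^l\ge1/(B^2N)$, each product changes along this step by a relative amount of at most $C\varepsilon$. The only remaining residual is the dual residual $\xi=(\xi_c^0,0,\dots,0)$.

Put $w_j=\bar x_j\bar s_j$. Up to factors $C$, these weights equal $1/k$ in the first stage and $1/N$ in the second. Following the target-following framework [7], consider the system

$$Ax=b,\qquad A^\top y+s=c-(1-\theta)\xi,\qquad x_js_j=w_j,\qquad x,s>0.\tag{15}$$

The matrix $A$ has full row rank, and the primal feasible set is bounded and contains $\bar x>0$. Minimising the weighted barrier function shows that (15) has a unique solution, smooth in $\theta\in[0,1]$. At $\theta=0$ it is $(\bar x,\hat y,\bar s)$. With a dot denoting the derivative in $\theta$, write

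$$\delta=X^{-1}\dot x,\qquad\|f\|_w^2=k\sum_jw_jf_j^2.$$

**Lemma 8** *We have $\int_0^1\|\delta\|_w\,d\theta\le C\sqrt{\beta k}$. For each $\theta$, every group contains a scenario $l$ with $x^l(\theta)\ge1/(C(1+\beta k))$ componentwise.*

*Proof* Differentiating (15) gives $\sum_jw_j\delta_j^2=-\dot x^\top\dot s=-\xi^\top\dot x$. The integral of this expression is at most $B\|\xi\|_1\le C\beta$, and the Cauchy–Schwarz inequality proves the first claim.

With $t_j=x_j/\bar x_j$, we similarly have

$$\sum_jw_j(t_j+1/t_j-2)=-(x-\bar x)^\top(s-\bar s)=-\theta\,\xi^\top(x-\bar x)\le C\beta.$$

All terms on the left are nonnegative. So each group contains a scenario whose components satisfy $1/t_j\le2+C\beta N/m=2+C\beta k$. □

Below the threshold, all scenarios of a group remain comparable.

**Lemma 9** *If $\varepsilon\beta k\le c_0$, then along (15) any two scenarios $l,l'$ of the same group satisfy $x^{l'}\le Cx^l$ and $x^l\ge1/(C(1+\beta k))$.*

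*Proof* Let $x'\ge0$ satisfy $T^lx^0+W^lx'=h^l$. The dual equation of scenario $l$, with (A1) and (A2), gives

$$\sum_jw_j^l\frac{x'_j}{x^l_j}=(s^l)^\top x'=(s^l)^\top x^l+\frac1N(q^l)^\top(x'-x^l)\le\frac CN.$$

Hence $x'\le Cx^l$. The vector

$$x'=x^{l'}+(W^l)^+\big(h^l-T^lx^0-W^lx^{l'}\big)$$

satisfies the required equation and is within $C\varepsilon$ of $x^{l'}$. If all components of $x^{l'}$ exceed twice this error, then $x'\ge x^{l'}/2$, and therefore $x^{l'}\le Cx^l$.

Since $\varepsilon(1+\beta k)\le2c_0$, this applies when $l'$ is the scenario supplied by Lemma 8. That proves the lower bound for every $l$. For small $c_0$, the argument then applies to every $l'$. □

At a point of (15), each $f\in\mathbb R^n$ has a unique decomposition $f=\varphi+\psi$ with $X\varphi\in\ker A$ and $S\psi\in\operatorname{range}A^\top$. Write $\varphi=Qf$. The projection $Q$ is orthogonal for $\|\cdot\|_w$. Differentiating (15) also shows that $\delta=Q(-S^{-1}\xi)$.

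**Lemma 10** *If $\varepsilon\beta k\le c_0$, then $\|Qf\|_\infty\le C\big(\|Qf\|_w+\max_{l\ge1}\|f^l\|_\infty\big)$.*

*Proof* Let $\varphi=Qf$. The size of the first-stage weights gives $\|\varphi^0\|_\infty\le C\|\varphi\|_w$. Fix $l\ge1$. By averaging, its group contains a scenario $l'$ with $\|\varphi^{l'}\|_\infty\le C\|\varphi\|_w$. Define $\tilde\varphi$ by

$$X^l\tilde\varphi=X^{l'}\varphi^{l'}+(W^l)^+\big[(W^{l'}-W^l)X^{l'}\varphi^{l'}+(T^{l'}-T^l)X^0\varphi^0\big].$$

By Lemma 9,

$$\|\tilde\varphi\|_\infty\le C\big(1+\varepsilon(1+\beta k)\big)\|\varphi\|_w\le C\|\varphi\|_w.$$

Moreover, $W^lX^l\tilde\varphi=-T^lX^0\varphi^0=W^lX^l\varphi^l$, while $S^l(f^l-\varphi^l)\in\operatorname{range}(W^l)^\top$. Thus $\tilde\varphi-\varphi^l$ and $f^l-\varphi^l$ are orthogonal for the weights $w^l$, and

$$\sum_jw^l_j(f^l_j-\varphi^l_j)^2\le\sum_jw^l_j(f^l_j-\tilde\varphi_j)^2.$$

These sums have at most $B$ terms, with comparable weights. Hence $\|\varphi^l\|_\infty\le C(\|f^l\|_\infty+\|\tilde\varphi\|_\infty)$. □

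### 6.2 Newton steps along the path

The next lemma is the usual quadratic convergence argument, stated for a general norm.

**Lemma 11** *Let $\|\cdot\|$ be a norm that is monotone in the absolute values of the components and dominates $\|\cdot\|_\infty$. Suppose that $Q$ and $I-Q$ have norm at most $\Lambda\ge1$ along (15), and let $L=\int_0^1\|\delta\|\,d\theta$. Then at most $1+32\Lambda L$ full Newton steps lead from $(\bar x,\hat y,\bar s)$ to a feasible point. Along these steps, $x,s>0$ and $\frac9{16}w_j\le x_js_j\le\frac{25}{16}w_j$.*

*Proof* Vector operations are componentwise. Call a point *$t$-close* to $\theta$ if $x=x(\theta)(1+\varphi)$ and $s=s(\theta)(1+\psi)$ with $\|\varphi\|,\|\psi\|\le t$. Put $t=1/(4\Lambda)$. Divide $[0,1]$ into at most $1+32\Lambda L$ intervals, on each of which $\int\|\delta\|\le t/8$.

A point that is $t/2$-close to the left end of an interval is $t$-close to its right end. Indeed, for $\|g\|\le t/8$,

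$$\|(1+\varphi)e^g-1\|\le(\|\varphi\|+\|g\|)\,e^{1/32}\le t.$$

Take a full Newton step for (15) at the right end, and let $\varphi',\psi'$ be the new relative errors. The linear equations now hold exactly. So, with $f=\varphi'+\psi'$, we have $\varphi'=Qf$ and $\psi'=(I-Q)f$. The linearised complementarity equation is

$$f=\varphi\psi-\psi\varphi'-\varphi\psi'.$$

Hence $\|f\|\le t^2+2t\Lambda\|f\|$, which gives $\|f\|\le2t^2$ and $\|\varphi'\|,\|\psi'\|\le t/2$. By convexity the whole step is $t$-close to the right end, and $t\le1/4$. Induction over the intervals completes the proof. □

We combine these results using a mixture of the maximum norm and a weighted Euclidean norm, a device also used by Lee and Sidford [9].

**Theorem 12** *For every $B$ there are constants $c_0,C>0$ with the following property. If $0\le\beta\le\varepsilon\le c_0$, every instance with bound $B$ has a recovery without backtracking, for $\Gamma=2$, with at most*

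$$2+C\sqrt{\beta N}$$

*steps. If in addition $\varepsilon\beta k\le c_0$, it has one with at most*

$$2+C\sqrt{\beta k}$$

*steps. The first step is (14), and all the others are full Newton steps.*

*Proof* The norm $C\sqrt m\,\|\cdot\|_w$ dominates $\|\cdot\|_\infty$. For this norm $\Lambda=1$, and $L\le C\sqrt{\beta N}$ by Lemma 8. Lemma 11 gives the first bound.

If $\varepsilon\beta k\le c_0$, use instead the norm $\max\{\|\cdot\|_\infty,\|\cdot\|_w\}$. Lemma 10 gives $\Lambda\le C$. Since $S^{-1}\xi$ vanishes in the second stage, it also gives $\|\delta\|_\infty\le C\|\delta\|_w$. Thus $L\le C\sqrt{\beta k}$, and Lemma 11 gives the second bound.

Along either path, each node's residuals are multiples of their initial values by factors in $[0,1]$. For small $c_0$, all products stay within a factor $2$ of $\hat x_j\hat s_j$. Every point is therefore admissible at level $1$. □

For fixed $\Gamma$ and sufficiently large fixed $B$, Theorems 7 and 12 match up to constant factors throughout their common parameter range, except in the window $c_0<\varepsilon\beta k<1$. The jump takes place inside that window.

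## 7 Conclusions

For two-stage problems with equal groups that satisfy (A1)–(A3), the product $\varepsilon\beta k$ decides whether the worst-case cost of a recovery is governed by the reduced tree or by the complete one. When this product is small, each group moves together and the number of scenarios is irrelevant. Once it reaches $1$, rare scenarios can become nearly active on their own, and the number of steps can grow like $\sqrt N$.

A denser tree thus improves the guarantee only if it reduces the distance and the bias enough to offset the larger $k$. Choosing the scenario nearest to each group average does not prevent the worst case, since our instances obey that rule. Matching the group means of the technology matrices does prevent it: then $\beta=0$, and for small $\varepsilon$ the step (14) restores feasibility.

The lower bounds do not cover one-sided neighbourhoods, neighbourhoods whose width grows with $N$, or methods that reduce the components of a node's residual at different rates. We have proved the upper bounds only for two stages.
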